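\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Alg}{Algorithm}
\allowdisplaybreaks

\begin{document}

\title{Constant Extra Storage per Link Lets Static Single-Path Forwarding Match Any Multipath Flow in Named Data Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput optimal policies for Named Data Networking spread requests over many paths and keep changing the caches. We show that splitting can be eliminated, with no loss of throughput, by an amount of storage per link that depends on neither the network nor the catalog. Suppose that the request rates are known and that a cached copy can be read as fast as requests reach it. Given any fixed cache placement and any multipath flow, a centralized polynomial-time algorithm caches at most $118$ additional objects per link and assigns one path to each pair of an entry node and an object, so that no link load increases. The topology, capacities and rates are arbitrary. If every object has one entry node, four more slots per node also eliminate time sharing among placements, provided that each phase of the time sharing serves the full request rates. With several entry nodes per object, this last step can require $\Omega(\sqrt N/\log N)$ slots per link in an $N$-node network. Finally, for a fixed placement in a network with $L$ links, $O(\log L)$ slots per link, and four on average, suffice even when each node must use a single next hop per object.
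\end{abstract}

\section{Introduction}

In Named Data Networking (NDN), a user asks for content by name, and any node holding a copy may answer~\cite{ccn}. The request travels as an Interest Packet, and the content returns over the same links as a Data Packet. Bandwidth and storage can therefore substitute for each other, and a basic design question is how much of one is needed to make up for a restriction on the other.

The Virtual Interest Packet (VIP) framework of Yeh et al.~\cite{vip} controls both resources together. Its virtual plane runs backpressure forwarding and max-weight caching, and is throughput optimal. The solution found there is fractional: demand for an object is divided among paths, and cache slots are shared over time. The actual plane is more rigid. It sends an ongoing request along one path, chosen by following the largest averaged VIP flow. Moreover, because the optimal caching rule oscillates, the practical algorithm of~\cite{vip} replaces it with a heuristic that seeks stable cache contents. No throughput guarantee is given for that algorithm.

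This leaves a question that comes before the choice of any particular heuristic. Is there a configuration with fixed caches and fixed single paths that carries what the fractional solution carries? If nothing is added to the network, the answer is no. Even with unit request rates, every single-path routing in an $N$-node network may overload some link by $\Omega(\sqrt N)$.

We prove that a constant amount of storage at each link removes the entire loss. The reason is particular to networks with caches. Spare bandwidth helps only the link that has it, whereas a cached copy helps every later link on the path of the request. Our results assume known request rates and caches whose read rates are not a bottleneck. The algorithms are centralized and run in polynomial time.

\emph{Single paths.} For any fixed placement, any multipath flow can be replaced by one path for each entry node and object, with at most $118$ extra cached objects per link. No link load increases (Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}). No relation between rates and capacities is assumed.

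\emph{Stable caches.} If each object has one entry node, the same construction also replaces time sharing among placements by a static placement, at the price of four more slots per node. Here each phase must serve the full request rates, while link capacities need hold only on average (Corollary~\ref{cor:joint}). For objects with many entry nodes, the corresponding statement fails by a polynomial margin (Theorem~\ref{thm:lower}).

\emph{Single next hops.} Suppose that all interests for an object must leave a node on the same link, wherever they entered. For any fixed placement in a network with $L$ links, $4(\lfloor\log_2L\rfloor+1)$ extra slots per link, and $4L$ in total, suffice with no increase in load (Theorem~\ref{thm:hop}).

We have not optimized the constant $118$, and on networks of practical size the logarithmic bound is the smaller one. The point of Theorem~\ref{thm:main} is that the storage need not grow at all.

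Section~\ref{sec:model} gives the model, and Section~\ref{sec:plans} sets up the rounding problem. Sections~\ref{sec:main} and~\ref{sec:hop} present the two algorithms. Section~\ref{sec:cc} treats stability and congestion control, and Section~\ref{sec:lower} gives lower bounds.

Later work on the VIP framework adds bias terms~\cite{enhanced}, scaled counts~\cite{scaled} and cache tiers~\cite{tiers}. Its optimality results again concern the virtual plane. Ioannidis and Yeh~\cite{iy} approximate the caching gain under source routing and hop-by-hop routing, and link capacities are added in~\cite{bounded}.

The results closest to ours concern flows without caches. For a single source, Dinitz, Garg and Goemans~\cite{dgg} round any flow to single paths while adding at most the largest demand to each link; see~\cite{transship} for a recent extension to transshipments. For many commodities whose demands are no larger than the smallest capacity, randomized rounding loses a factor $O(\log N/\log\log N)$~\cite{rt}, and this is tight in directed graphs~\cite{cgkt}. Flows with one next hop per node are called confluent. For one commodity and equal node capacities the loss is logarithmic~\cite{confluent}, and general capacities lead to polynomial inapproximability~\cite{sv}. Theorem~\ref{thm:main} can be read as a multicommodity counterpart of~\cite{dgg}, in which a link absorbs a few demands instead of carrying them.

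It is classical that a basic solution of the flow linear program splits traffic in at most $L$ places; see, e.g.,~\cite{wang}. Caching at those places may, however, put all the copies at one node. Our task is to bound the storage at every node. We use the iterative rounding method of Beck and Fiala~\cite{bf} and Karp et al.~\cite{karp}, and the halving argument in Theorem~\ref{thm:hop} is in the spirit of Karmarkar and Karp~\cite{kk}. The new ingredient in Theorem~\ref{thm:main} is a rule that ties the storage used at a link to the bandwidth saved on that link.

\section{Network Model}\label{sec:model}

We follow~\cite{vip}. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes and $L$ links, in which every link has a reverse link. Let $\deg(n)$ be the number of links leaving $n$. Paths are oriented in the direction taken by interests. The capacity $c_e$ of link $e$ is the number of objects per time slot that its reverse link can return.

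There are $K$ objects of equal size, and a cache slot holds one object. Object $k$ has a source $src(k)$, and its interests may use the links in a set $\mathcal L^k\subseteq\mathcal L$. Requests for $k$ enter at node $n$ at rate $\lambda_n^k$. A pair $i=(n,k)$ with $\lambda_n^k>0$ is a \emph{stream}, with entry node $n$ and rate $d_i=\lambda_n^k$. The set of streams is $\mathcal I$. In statements about running time, all input numbers are rational.

A \emph{placement} $S=(S^k)$ lists the nodes that store each object, with $src(k)\in S^k$. A stored copy answers all interests that reach it; that is, the read rates $r_n$ of~\cite{vip} are not binding. As in the stability region of~\cite{vip}, we count no savings from interest suppression.

A \emph{flow serving $\boldsymbol\lambda$ from $S$} is a vector $f=(f_e^k)\ge0$ such that $f^k$ is supported on $\mathcal L^k$, vanishes on links leaving $S^k$, and satisfies
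\begin{equation}
\sum_b f^k_{nb}-\sum_a f^k_{an}=\lambda_n^k,\qquad n\notin S^k.\label{eq:cons}
\end{equation}
Its load on $e$ is $\sum_k f_e^k$. The \emph{multipath region} $\Lambda(S)$ consists of the rate vectors served by a flow whose load on each link $e$ is at most $c_e$. This is the region of~\cite[Theorem~1]{vip} when the caches are held at $S$ and read rates are not binding.

A \emph{static configuration} consists of a placement and, for each stream $(n,k)$, one path in $\mathcal L^k$ from $n$ to a node that stores $k$. The load of a link is the total rate of the streams whose paths use it. The configuration \emph{supports} $\boldsymbol\lambda$ if no load exceeds its capacity. It is a \emph{next-hop configuration} if, for each node and object, all the paths for that object which leave the node use the same link.

A next-hop configuration needs only ordinary name-based forwarding. Other static configurations need a path label, as in~\cite{steer}, at the nodes where paths for the same object diverge.

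\section{Plans and Stops}\label{sec:plans}

Fix a placement $S$. A \emph{route} for stream $(n,k)$ is a simple path in $\mathcal L^k$ that starts at $n$; it may have no links. If it ends outside $S^k$, it requires a \emph{private copy} of $k$ at its last node. A \emph{plan} $x$ gives each stream $i$ a probability distribution $(x_{iP})$ over its routes, listed by its support. Define
\begin{align*}
\ell_e(x)&=\sum_{(i,P):\,e\in P}d_ix_{iP},\\
h_n(x)&=\sum_{(i,P):\,P\text{ requires a private copy at }n}x_{iP}.
\end{align*}
A plan is \emph{integral} if each stream has just one route. An integral plan defines a static configuration with loads $\ell_e(x)$, in which node $n$ stores at most $h_n(x)$ objects beyond those in $S$. If one stream meets a copy placed for another, loads only decrease.

For links of a given path, write $e'\preceq e$ if $e'$ is equal to $e$ or comes before it. To \emph{stop} a stream at a link $e$ of its path is to cache its object at the tail of $e$. The stream then loads neither $e$ nor any later link. We charge the copy to $e$. Thus ``$m$ slots per link'' means at most $m\deg(n)$ additional objects at node $n$.

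Call a flow \emph{acyclic} if the support of each $f^k$ has no directed cycle. Let $o_n^k$ be the number of links leaving $n$ on which $f^k$ is positive. The pair $(n,k)$ is a \emph{fork} if $o_n^k\ge2$, and the \emph{excess} of $f$ is
\[
X(f)=\sum_{n,k}\max\{o_n^k-1,0\}.
\]
We record the classical sparsity property in the form we need.

\begin{Lem}\label{lem:sparse}
Any flow serving $\boldsymbol\lambda$ from $S$ can be replaced, in polynomial time, by an acyclic one with no larger link loads and with excess at most $L$.
\end{Lem}
\begin{proof}
Take a vertex of the polytope of flows whose loads are at most the given ones. An equation~\eqref{eq:cons} with $o_n^k=0$ involves no positive variable. The number of positive variables is therefore at most $L$ plus the number of pairs with $o_n^k\ge1$, which says that the excess is at most $L$. Canceling directed cycles does not increase it.
\end{proof}

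\section{Throughput Optimal Static Control}\label{sec:main}

We round a plan in two stages. The first chooses a path for every stream, together with a fractional assignment of stops along that path. The second makes the stops integral.

\subsection{Selection of Paths}

The first stage maintains a linear program over the routes that remain available. A link or node is \emph{held} while its constraint belongs to this program, and \emph{released} afterwards. Each link has an unassigned load $U_e$ and a \emph{credit} $\sigma_e$. The credit measures the load that the fractional stops remove from the link.

\begin{Alg}\label{alg:paths}
The input is a plan $x$. Ignore links with $\ell_e(x)=0$. Initially all streams are live, all links and nodes are held, and
\[
U_e=\ell_e(x),\quad \sigma_e=0,\quad I_e=\emptyset,\quad H_n=h_n(x).
\]
The \emph{options} are the pairs $(i,P)$ with $x_{iP}>0$. An option keeps its identity when its path is shortened. Let $Q=10|\mathcal I|$. At all times, put $R_e=U_e+\sigma_e$ and define the weights
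\begin{equation}
w_{ie}=\min\left\{1,\ \frac1Q\left\lceil\frac{8Qd_i}{R_e}\right\rceil\right\}.\label{eq:w}
\end{equation}
An option $(i,P)$ is \emph{closed} if $\sum_{e\in P}w_{ie}\ge1$, and \emph{open} otherwise. An open option \emph{claims} node $n$ if it requires a private copy at $n$. The \emph{pressure} on link $e$ is the sum of $w_{ie}$ over the options $(i,P)$ with $e\in P$. The pressure on a node is the number of options claiming it. Repeatedly perform the first step below that applies, until none does.

\textbf{Trim}: If a proper prefix of an option has weight at least $1$, replace its path by the shortest such prefix.

\textbf{Release}: If a held link or node has pressure at most $4$, release it. Its variables never change again.

\textbf{Fix}: If a live stream $i$ has only one option $(i,P)$, set $P_i=P$ and, for $e\in P$, record
\begin{equation}
t_i(e)=\min\Big\{1,\sum_{e'\preceq e}w_{ie'}\Big\},\qquad F_i(e)=t_i(e)^2.\label{eq:F}
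\end{equation}
Then, for each held $e\in P$, add $i$ to $I_e$, subtract $d_i$ from $U_e$, and add $d_iF_i(e)$ to $\sigma_e$. If the option claimed a held node $n$, subtract $1$ from $H_n$. Remove the option; stream $i$ is no longer live.

\textbf{Reduce}: If live streams remain, find a vertex $y\ge0$ of the following system, which has one variable per option, and delete the options with $y_{iP}=0$:
\begin{equation}
\begin{aligned}
\textstyle\sum_P y_{iP}&=1&&(i\text{ live}),\\
\textstyle\sum_{(i,P):\,e\in P}d_iy_{iP}&\le U_e&&(e\text{ held}),\\
\textstyle\sum_{(i,P)\text{ claims }n}y_{iP}&\le H_n&&(n\text{ held}).
\end{aligned}\label{eq:lp}
\end{equation}
\end{Alg}

Call a stream open or closed according to the state of its option when it was fixed. We read $F_i(e)$ as the probability that $i$ is stopped at or before $e$. Accordingly, let
\begin{equation}
p_i(e)=F_i(e)-F_i(e^-),\label{eq:p}
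\end{equation}
where $e^-$ is the previous link of $P_i$, and $F_i(e^-)=0$ for the first link. Set $p_i(e)=0$ for $e\notin P_i$.

The square in~\eqref{eq:F} is what makes the storage bounded. Without it, a link could spend a constant number of slots each time $U_e$ is halved, and there is no constant bound on the number of halvings. With it, a stream of rate $d$ uses $O(td/R_e)$ slots at $e$ and gives $e$ the credit $t^2d$, where $t=t_i(e)$. We show that the slots used are paid for by the growth of $\sqrt{\sigma_e/R_e}$, which never exceeds $1$. The rounding in~\eqref{eq:w} serves only to keep the numbers short.

\begin{Lem}[Path Selection]\label{lem:paths}
Algorithm~\ref{alg:paths} fixes all streams in polynomial time, and its output has the following properties.
\begin{enumerate}
\item[(a)] Each $P_i$ is a prefix of a route in the support of $x$. If $i$ is open, $P_i$ is the whole route. If $i$ is closed, $F_i=1$ on the last link of $P_i$.
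\item[(b)] At most $h_n(x)+4$ open streams require a private copy at $n$, and none does if $h_n(x)=0$.
\item[(c)] $\sum_i p_i(e)\le47$ for every link $e$.
\item[(d)] Suppose that stops are chosen on the paths $P_i$ so that every closed stream is stopped and, for every $e$, the streams of $I_e$ stopped at or before $e$ have total rate at least $\frac12\sum_{i\in I_e}d_iF_i(e)$. Then the load of every link $e$ is at most $\ell_e(x)$.
\end{enumerate}
\end{Lem}
\begin{proof} See Appendix A. \end{proof}

\subsection{Placement of Copies}

The second stage must deliver half of the credit on all links at once. A single stop may contribute to arbitrarily many links, which prevents a direct use of standard rounding theorems. We get around this by dividing each path into blocks, each of which chooses its own stop.

\begin{Lem}[Rounding of Stops]\label{lem:stops}
Let each stream $i$ have a path $P_i$ and a function $F_i:P_i\to[0,1]$ that is nondecreasing along $P_i$. Define $p_i$ by~\eqref{eq:p}, and suppose that $\sum_ip_i(e)\le m$ for all $e$. For each link $e$, let $I_e$ be any set of streams whose paths contain $e$. Then stops can be chosen in polynomial time so that:
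\begin{enumerate}
\item[(a)] at most $2m+24$ streams are stopped at each link;
\item[(b)] every stream with $F_i=1$ on its last link is stopped;
\item[(c)] for every $e$, the streams of $I_e$ stopped at or before $e$ have total rate at least $\frac12\sum_{i\in I_e}d_iF_i(e)$.
\end{enumerate}
\end{Lem}
\begin{proof} See Appendix B. \end{proof}

\subsection{Throughput Optimality}

Together, the two stages give our main result.

\begin{Thm}[Lossless Rounding]\label{thm:main}
From any plan $x$, one can compute in polynomial time an integral plan $\hat x$ such that
\begin{align*}
\ell_e(\hat x)&\le\ell_e(x)&&\text{for all }e\in\mathcal L,\\
h_n(\hat x)&\le h_n(x)+118\deg(n)+4&&\text{for all }n\in\mathcal N.
\end{align*}
The term $4$ can be omitted when $h_n(x)=0$. Each route of $\hat x$ is a prefix of a route used by the same stream in $x$.
\end{Thm}
\begin{proof}
Run Algorithm~\ref{alg:paths}, and apply Lemma~\ref{lem:stops} with $m=47$. This stops at most $118$ streams at each link. Give each stopped stream the part of $P_i$ before its stop, and every other stream the whole of $P_i$. All closed streams are stopped, so Lemma~\ref{lem:paths}(d) bounds the loads. A private copy at $n$ comes either from a stop at a link leaving $n$ or from an open stream counted in Lemma~\ref{lem:paths}(b).
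\end{proof}

\begin{Cor}[Fixed Placement]\label{cor:fixed}
Let $f$ be any flow serving $\boldsymbol\lambda$ from $S$. One can compute in polynomial time a static configuration that adds at most $118$ copies per link to $S$ and whose link loads are at most those of $f$. Paths for the same object diverge in at most $L$ node--object pairs. In particular, every $\boldsymbol\lambda\in\Lambda(S)$ is supported by such a configuration.
\end{Cor}
\begin{proof}
Apply Lemma~\ref{lem:sparse}, and decompose each $f^k$ into paths from the entry nodes to $S^k$. This gives a plan with $h_n=0$ for all $n$. Apply Theorem~\ref{thm:main}. The resulting paths lie in the support of a flow with at most $L$ forks.
\end{proof}

Thus at most $L$ forwarding entries in the whole network need to inspect a path label, however large the catalog is.

We next allow the caches to change. Let node $n$ have $M_n$ cache slots, not counting the objects for which it is the source. A \emph{time-sharing schedule} for $\boldsymbol\lambda$ consists of finitely many phases with given time fractions. Each phase has a placement respecting the sizes $M_n$ and a flow serving $\boldsymbol\lambda$ from that placement. The time-averaged load of each link $e$ must be at most $c_e$.

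\begin{Cor}[Stable Caching]\label{cor:joint}
Suppose that each object has one entry node and that a time-sharing schedule for $\boldsymbol\lambda$ exists. Then $\boldsymbol\lambda$ is supported by a next-hop configuration in which node $n$ caches at most $M_n+118\deg(n)+4$ objects. It can be computed in polynomial time without knowing the schedule.
\end{Cor}
\begin{proof}
Let $d_k$ be the rate of the stream for object $k$. Consider the linear program in $f^k_e\ge0$ ($e\in\mathcal L^k$) and $u_n^k\ge0$ ($n\ne src(k)$) in which no flow of $k$ leaves $src(k)$ and
\begin{gather*}
\sum_bf^k_{nb}-\sum_af^k_{an}=\lambda_n^k-d_ku_n^k\qquad(n\ne src(k)),\\
\sum_kf_e^k\le c_e,\qquad\sum_ku_n^k\le M_n.
\end{gather*}
In any phase, node $n$ answers requests for $k$ at rate at most $d_k$ if it caches $k$, and at rate zero otherwise. Averaging over the phases shows that the program is feasible. A path decomposition of any solution, with cycles discarded, is a plan for $S^k=\{src(k)\}$ with $\ell_e\le c_e$ and $h_n\le M_n$. Apply Theorem~\ref{thm:main}. Since each object has just one path, the result is a next-hop configuration.
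\end{proof}

The requirement that every phase serve $\boldsymbol\lambda$ matters. The full stability region of~\cite{vip} also lets requests wait until their object has its turn in a cache. There, a node with one slot, a large read rate and almost no bandwidth can serve all $K$ objects. A static configuration would need $K$ slots at that node, so Corollary~\ref{cor:joint} cannot extend to that region.

\section{Forwarding with a Single Next Hop}\label{sec:hop}

We now remove path labels altogether, for objects with any number of entry nodes. Streams that meet must then stay together, so they cannot be rounded separately. We work with the forks instead, and halve the excess in each round.

Let $f$ be an acyclic flow. A \emph{strand} $P$ of object $k$ starts with a link of positive flow leaving a fork of $k$. It follows the support of $f^k$ until it first reaches another fork of $k$ or a node of $S^k$. Its rate $x_P$ is the value of $f^k$ on its first link. The \emph{stem} of a stream $(n,k)$ follows the support of $f^k$ from $n$ to the first fork or node of $S^k$, and may have no links. Induction in topological order shows that $f^k$ is the sum of its strands, at rates $x_P$, and its stems, at rates $d_i$. Let
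\[
g_e=\sum_{P\ni e}x_P,
\]
where the sum is over the strands of all objects. Give link $e$ the weight $x_P/g_e$ in strand $P$.

\begin{Alg}\label{alg:hop}
Apply Lemma~\ref{lem:sparse} to the given flow. While a fork remains, perform the following round.

\textbf{Caching}: For each strand of total weight at least $1/4$, take its shortest prefix of weight at least $1/4$. Assign each such strand to a link of this prefix, with at most four strands per link, and cache its object at the tail of that link. End every strand and stem at the first node that now stores its object. Discard the forks that now store their object, together with the strands starting there.

\textbf{Forwarding}: Choose new rates $z_P\ge0$ for the remaining strands. At each remaining fork, the total rate of the strands starting there must equal that of the strands and stems ending there. For each link with $g_e>0$, require $\sum_{P\ni e}z_P\le g_e$, where $g_e$ keeps its value from the start of the round. Take a vertex solution minimizing
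\begin{equation}
\sum_{e:\,g_e>0}\frac1{g_e}\sum_{P\ni e}z_P.\label{eq:obj}
\end{equation}
The new flow is the sum of the stems and the strands at their new rates.
\end{Alg}

\begin{Thm}[Single Next Hop]\label{thm:hop}
Let $f$ be any flow serving $\boldsymbol\lambda$ from $S$. Algorithm~\ref{alg:hop} computes in polynomial time a loop-free next-hop configuration whose link loads are at most those of $f$. It adds to $S$ at most $4(\lfloor\log_2L\rfloor+1)$ copies per link, and at most $4L$ copies in total.
\end{Thm}
\begin{proof} See Appendix C. \end{proof}

The output has the form used by the actual plane of~\cite{vip}, namely one outgoing link for each node and object. Unlike the rule of following the largest flow, Algorithm~\ref{alg:hop} never increases a link load.

\section{Stability and Congestion Control}\label{sec:cc}

Our guarantees hold link by link, so they carry over to the usual performance measures. Fix $S$, and allow the extra storage of Corollary~\ref{cor:fixed} or of Theorem~\ref{thm:hop}.

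For stability, assume as in~\cite{vip} that arrivals are bounded and i.i.d.\ over time, and that traffic is divisible. Suppose that $(1+\epsilon)\boldsymbol\lambda\in\Lambda(S)$ for some $\epsilon>0$. Compute a configuration for $(1+\epsilon)\boldsymbol\lambda$, and reserve rate $(1+\epsilon)d_i$ for stream $i$ on each link of its path. Each stream then passes through its own series of queues, whose service rates exceed its arrival rate. These queues are stable~\cite{loynes}. The storage bound does not depend on $\epsilon$.

For congestion control, let $\boldsymbol\alpha^*$ maximize a sum of utilities of the admitted rates over all $\boldsymbol\alpha\in\Lambda(S)$ with $\mathbf 0\le\boldsymbol\alpha\le\boldsymbol\lambda$. Applying either result to $\boldsymbol\alpha^*$ gives a static configuration that attains exactly this utility. In the same way, if each link has a nondecreasing cost function of its load, the static configuration costs no more than the flow from which it was obtained.

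\section{Lower Bounds}\label{sec:lower}

The next theorem shows that some extra storage is necessary, and that neither constant extra bandwidth nor constant storage at the entry nodes can take its place. It also shows that the hypothesis on entry nodes in Corollary~\ref{cor:joint} cannot be dropped. Parts (b) and (c) use the sets $\mathcal L^k$ to restrict routes, and rest on the standard discrepancy bound for Hadamard matrices~\cite{as}.

\begin{Thm}\label{thm:lower}
For each of the following statements, there are arbitrarily large networks in which it holds.
\begin{enumerate}
\item[(a)] There is a vector $\boldsymbol\lambda\in\Lambda(S)$ such that a static configuration with placement $S$ supports $\rho\boldsymbol\lambda$ only if $\rho\le1/(N-2)$.
\item[(b)] Degrees are at most three, all streams have rate one and enter at the same node, and $\boldsymbol\lambda\in\Lambda(S)$. Every static configuration with placement $S$ exceeds some capacity by $\Omega(\sqrt N)$. If copies may be added only at the entry node, $\Omega(\sqrt N)$ are needed to support $\boldsymbol\lambda$.
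\item[(c)] Degrees are at most three, all streams have rate one, and $\boldsymbol\lambda$ has a time-sharing schedule with two phases. If a static configuration supports $\boldsymbol\lambda$ with at most $M_n+m\deg(n)$ cached objects at each node $n$, then $m=\Omega(\sqrt N/\log N)$.
\end{enumerate}
\end{Thm}
\begin{proof} See Appendix D. \end{proof}

\section{Conclusion}

For known request rates and caches that are not limited by their read rates, a constant number of extra slots per link lets fixed single paths carry everything that multipath forwarding can carry from a given placement. When each object has one entry node, storage of the same order also replaces time sharing among placements that each serve the full demand. We leave two questions open. The first is whether the logarithm in Theorem~\ref{thm:hop} can be replaced by a constant. The second is whether a distributed algorithm that does not know the rates can converge to these configurations.

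\section*{Appendix A: Proof of Lemma~\ref{lem:paths}}

\emph{Invariants.} We first show that~\eqref{eq:lp} always has a nonnegative solution, and that each $R_e$ is positive and nonincreasing. Initially $x$ is a solution.

Consider a Fix step. The only option of $i$ has value $1$ in any solution, so $d_i\le U_e$ for every held $e\in P_i$. The step subtracts the same amount from both sides of each inequality. It replaces $R_e$ by $R_e-d_i+d_iF_i(e)$. This is positive and at most $R_e$, because $0<F_i(e)\le1$.

It follows that weights never decrease, so a closed option stays closed. When an open option becomes closed, it only drops out of a node constraint. Trim removes nonnegative terms from link constraints, and the trimmed option is closed and claims no node. Release removes a constraint, and Reduce deletes only variables that vanish in a solution. This proves the invariants. In particular, $U_e\ge0$ and $H_n\ge0$ throughout.

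\emph{Termination.} Suppose that Reduce is performed with $q$ options. Since Trim does not apply and each weight is at most $1$, a closed option has total weight less than $2$. An open option has total weight less than $1$ and claims at most one node. The sum of all pressures is therefore less than $2q$.

Since Release does not apply, each held link or node has pressure greater than $4$, so fewer than $q/2$ are held. Since Fix does not apply, at most $q/2$ streams are live. Hence~\eqref{eq:lp} has fewer than $q$ constraints, and a vertex has fewer than $q$ positive coordinates. At least one option is deleted.

Every step thus shortens a path, releases a constraint or removes an option, and the number of steps is polynomial. At the end no stream is live, all pressures are zero, and every link and node has been released. Each $F_i(e)$ is a multiple of $Q^{-2}$ in $[0,1]$, so all the numbers maintained have polynomial length.

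\emph{Parts (a) and (b).} Only closed options are trimmed, and they stay closed. Together with~\eqref{eq:F}, this gives (a).

Since $H_n\ge0$, at most $h_n(x)$ options claiming $n$ are fixed while $n$ is held. At most four options claim $n$ when it is released, and no option starts to claim a node later. If $h_n(x)=0$, no option ever claims $n$. This gives (b).

\emph{Part (c).} Fix a link $e$. The streams with $e\in P_i$ are of two kinds. Those fixed while $e$ was held form $I_e$. Let $J_e$ consist of those fixed afterwards. Each stream of $J_e$ had an option containing $e$ at the time of release, and the weights on $e$ do not change after that time. Therefore
\begin{equation}
\sum_{i\in J_e}w_{ie}\le4.\label{eq:late}
\end{equation}
For any stream with $e\in P_i$, using the weights at the time it is fixed,
\begin{equation}
p_i(e)=t_i(e)^2-t_i(e^-)^2\le2t_i(e)w_{ie}.\label{eq:charge}
\end{equation}
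Thus $J_e$ contributes at most $8$ to $\sum_ip_i(e)$.

For $I_e$, we follow the ratio $\zeta=\sigma_e/R_e\in[0,1]$. Consider the step that fixes $i\in I_e$. Let $\zeta$ and $\zeta'$ be the ratios before and after the step. Write $t=t_i(e)$ and $\delta_i=d_i/R_e\le1$, with $R_e$ taken before the step, and put
\[
\eta=t^2+\zeta(1-t^2)\ \ge\ \max\{t^2,\zeta\}.
\]
Then
\[
\zeta'=\frac{\zeta+t^2\delta_i}{1-(1-t^2)\delta_i}
=\zeta+\frac{\delta_i\eta}{1-(1-t^2)\delta_i}\ge\zeta+\delta_i\eta.
\]
Since $\zeta\le\eta$ and $\zeta+\delta_i\eta\le2\eta$, we obtain
\[
\sqrt{\zeta'}-\sqrt\zeta
\ge\frac{\delta_i\eta}{\sqrt{\zeta+\delta_i\eta}+\sqrt\zeta}
\ge\frac{\delta_i\sqrt\eta}{1+\sqrt2}
\ge\frac{\delta_it}{1+\sqrt2}.
\]
The ratio changes in no other step. Summing over $I_e$ gives
\begin{equation}
\sum_{i\in I_e}t_i(e)\delta_i\le1+\sqrt2.\label{eq:tele}
\end{equation}
By~\eqref{eq:w}, $w_{ie}\le8\delta_i+1/Q$ when $i$ is fixed. Combining this with~\eqref{eq:charge} and~\eqref{eq:tele},
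\[
\sum_{i\in I_e}p_i(e)\le16(1+\sqrt2)+\frac{2|\mathcal I|}{Q}<39.
\]
Adding the contribution of $J_e$ proves (c).

\emph{Part (d).} Let $U_e$, $\sigma_e$ and $R_e$ have their final values. By construction,
\[
\sum_{i\in I_e}d_i=\ell_e(x)-U_e,\qquad\sum_{i\in I_e}d_iF_i(e)=\sigma_e.
\]
After the stops, the streams of $I_e$ therefore load $e$ by at most $\ell_e(x)-U_e-\sigma_e/2$.

Now let $i\in J_e$. If $w_{ie}=1$, then $i$ is closed. Moreover, $e$ is the last link of $P_i$, because Trim did not apply when $i$ was fixed. Such a stream is stopped at or before $e$ and does not load it. If $w_{ie}<1$, then~\eqref{eq:w} gives $d_i\le w_{ie}R_e/8$. By~\eqref{eq:late}, these streams have total rate at most $R_e/2$. The load of $e$ is thus at most
\[
\ell_e(x)-U_e-\frac{\sigma_e}2+\frac{U_e+\sigma_e}2=\ell_e(x)-\frac{U_e}2\le\ell_e(x).
\]
This proves (d). \hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:stops}}

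We use the following version of the rounding theorems of~\cite{bf,karp}, and include its short proof.

\begin{Lem}\label{lem:bf}
Let $A$ be a nonnegative matrix whose column sums are at most $\Delta>0$. Let the columns be partitioned into groups, and let $\pi$ be a probability vector on each group. In polynomial time one can select one column from each group, within the support of $\pi$, so that the indicator vector $\hat\pi$ satisfies $\|A\hat\pi-A\pi\|_\infty\le2\Delta$.
\end{Lem}
\begin{proof}
Start from $\pi$. Call a coordinate floating if it lies in $(0,1)$, and never change the others. Call a row large if its entries in the floating columns sum to more than $2\Delta$.

Suppose that $q>0$ coordinates are floating. Fewer than $q/2$ rows are large, and at most $q/2$ groups contain a floating coordinate. Consider the nonnegative values of the floating coordinates that preserve the sums of these groups and the values of the large rows. They form a polytope defined by fewer than $q$ equations. Move to a vertex of it, at which some floating coordinate is zero, and repeat.

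A row keeps its value as long as it is large. After that, its total change is at most $2\Delta$.
\end{proof}

Put $s_e=\sum_{i\in I_e}d_iF_i(e)$. We may select several stops for one stream. At the end we keep only the earliest, which preserves all three conclusions.

\emph{Heavy streams.} If $s_e>0$, call $i\in I_e$ \emph{heavy at $e$} if $d_i\ge s_e/12$, and \emph{light at $e$} otherwise. If at least six streams are heavy at $e$, stop six of them at $e$; then (c) already holds for $e$. Otherwise, stop all of them at $e$. This uses at most six stops per link.

Set $a_{ie}=d_i/s_e$ if $i$ is light at $e$, and $a_{ie}=0$ in all other cases. Then
\begin{equation}
a_{ie}<\frac1{12},\qquad\sum_{i:\,e\in P_i}a_{ie}F_i(e)\le1.\label{eq:a}
\end{equation}

\emph{Blocks.} Divide each nonempty $P_i$ into consecutive blocks, ending a block $B$ as soon as $a_i(B)=\sum_{e\in B}a_{ie}$ reaches $1/12$. Every block has $a_i(B)<1/6$, and every block except possibly the last has $a_i(B)\ge1/12$.

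For each pair $(i,B)$ we define a random choice, which is either a link or nothing. Each $e\in B$ is chosen with probability $p_i(e)$. If $B$ has a preceding block $B^-$, let $\phi$ be the sum of $p_i$ over the links before $B^-$. Each $e\in B^-$ is then chosen with probability
\[
p_i(e)+\phi\,\frac{a_{ie}}{a_i(B^-)}.
\]
These probabilities add up to the value of $F_i$ on the last link of $B$. With the remaining probability, nothing is chosen.

For every $e\in B$, the probability that $(i,B)$ chooses a link $e'\preceq e$ is exactly $F_i(e)$. Also, a link $e\in P_i$ can be chosen only by its own block and by the next one. Since $\phi\le F_i(e)$ for $e\in B^-$, the expected number of pairs choosing $e$ is at most
\begin{equation}
\sum_{i:\,e\in P_i}\big(2p_i(e)+12a_{ie}F_i(e)\big)\le2m+12,\label{eq:slots}
\end{equation}
by~\eqref{eq:a}.

\emph{Rounding.} Apply Lemma~\ref{lem:bf} with a group for each pair $(i,B)$ and a column for each of its choices. Every link has a storage row and a relief row. The column in which $(i,B)$ chooses $e'$ has the entry $1/12$ in the storage row of $e'$. It has the entry $a_{ie}$ in the relief row of each $e\in B$ with $e'\preceq e$. All other entries are zero, including those of the empty choices.

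Column sums are at most $1/12+1/6=1/4$, so each row changes by at most $1/2$. Stop stream $i$ at the links selected for its blocks.

By~\eqref{eq:slots} and the storage rows, this adds at most $2m+18$ stops per link. Together with the stops for heavy streams, this proves (a).

If $F_i=1$ on the last link of $P_i$, the empty choice has probability zero for the last block and is not selected. This proves (b).

For (c), we may assume that $s_e>0$ and that all streams heavy at $e$ have been stopped at $e$. A light stream contributes to the relief row of $e$ only through its one block containing $e$, and only if that block selects a link at or before $e$. Hence the light streams stopped at or before $e$ have total rate at least
\[
\sum_{i\text{ light at }e}d_iF_i(e)-\frac{s_e}2.
\]
Each heavy stream adds $d_i\ge d_iF_i(e)$. The total is therefore at least $s_e/2$. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{thm:hop}}

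Consider a round that starts with excess $X\ge1$. A fork with $o\ge2$ outgoing links starts $o\le2(o-1)$ strands, so there are at most $2X$ strands.

\emph{The caching step is possible.} The weights of any one link, summed over all strands, are at most $1$. Thus any $q$ of the chosen prefixes together contain at least $q/4$ distinct links. Hall's theorem, applied with four copies of each link, gives the required assignment. The step adds at most four copies per link and at most $2X$ copies in all.

An assigned strand now ends no later than the tail of its assigned link. By the minimality of its prefix, its remaining weight is less than $1/4$. An unassigned strand had weight less than $1/4$ already. So every remaining strand satisfies
\begin{equation}
\sum_{e\in P}\frac{x_P}{g_e}<\frac14.\label{eq:short}
\end{equation}

\emph{The forwarding step halves the excess.} We first construct a feasible solution with $z_P\le x_P$. For each object, visit the remaining forks in topological order. By induction, the rate arriving at a fork is at most its old value. Divide this rate among the outgoing strands in proportion to their old rates. The resulting $z$ satisfies the equations at the forks, and it satisfies the link constraints because $z_P\le x_P$.

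By~\eqref{eq:short}, this solution has objective value~\eqref{eq:obj} at most $2X/4=X/2$. Each tight link constraint contributes $1$ to the objective. At an optimal vertex, therefore, at most $X/2$ link constraints are tight.

The equation at a fork with no positive outgoing strand involves no positive variable. Hence the number of positive variables is at most $X/2$ plus the number of forks with a positive outgoing strand.

The stems and strands form a flow serving $\boldsymbol\lambda$ from the enlarged placement. Its support lies in the old support, so it is acyclic and has no new forks. At an old fork, each outgoing link carries only the strand that starts with it, among the strands and stems of that object. The preceding count thus shows that the new excess is at most $X/2$. No link load increases, because stems have only been shortened and the strands load $e$ by at most $g_e$.

\emph{Totals.} The excess is an integer and is initially at most $L$. It reaches zero after at most $\lfloor\log_2L\rfloor+1$ rounds. The total number of added copies is at most $2(L+L/2+\cdots)=4L$. An acyclic flow without forks is a loop-free next-hop configuration.

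Each round solves one matching problem and one linear program. The constraint matrices have entries in $\{0,\pm1\}$, so each round multiplies a common denominator of the flow by a determinant of polynomial length. The running time is therefore polynomial. \hfill$\square$

\section*{Appendix D: Proof of Theorem~\ref{thm:lower}}

We describe only the links available to interests. Their reverse links belong to no $\mathcal L^k$. In parts (a) and (b), the placement $S$ consists of the source alone.

\emph{Part (a).} Join an entry node to the source of one object by $N-2$ disjoint two-link paths of capacity $1$. A multipath flow serves rate $N-2$, while a single path carries rate at most $1$.

For the other parts, let $K=2^h$ with $h\ge1$, and let $H$ be a $K\times K$ Hadamard matrix. Every $\xi\in\{\pm1\}^K$ has $\|H\xi\|_2^2=K^2$. Hence there are an index $j$ and a sign $\tau$ with
\begin{equation}
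\big|\{k:\xi_kH_{jk}=\tau\}\big|\ge\frac K2+\frac{\sqrt K}2.\label{eq:had}
\end{equation}

\emph{Part (b).} For $j=1,\dots,K$ and each sign $\tau$, create a link $e_j^\tau=(a_j^\tau,b_j^\tau)$ of capacity $K/2$. Join the entry node to both nodes $a_1^\pm$, each $b_j^\tau$ with $j<K$ to both nodes $a_{j+1}^\pm$, and both nodes $b_K^\pm$ to a common source. These joining links have capacity $K$. There are $N=4K+2$ nodes, each of degree at most three.

Each of the $K$ objects is requested at rate $1$. For each sign $\xi_k$, object $k$ has a path that uses $e_j^{\xi_kH_{jk}}$ for every $j$. Let $\mathcal L^k$ be the union of these two paths. They share no internal node, so they are the only paths to the source available to $k$.

Splitting every object equally puts load $K/2$ on each $e_j^\tau$, so $\boldsymbol\lambda\in\Lambda(S)$. A choice of single paths is a sign vector $\xi$, and by~\eqref{eq:had} it overloads some link by at least $\sqrt K/2$. If some objects are cached at the entry node, give them arbitrary signs. Each lowers the load of that link by at most $1$, so at least $\sqrt K/2$ must be cached.

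\emph{Part (c).} There are $K$ entry nodes $v_1,\dots,v_K$, each requesting each of the $K$ objects at rate $1$. Node $v_j$ has links of capacity $K/2$ to two nodes $u_j^+$ and $u_j^-$. Take two complete binary trees $T^+$ and $T^-$ with $K$ leaves each, directed toward their roots $r^+$ and $r^-$. Join each $u_j^\tau$ to the $j$-th leaf of both trees. These links and the tree links have capacity $K^2$. Each root has a link of capacity $1/2$ to a common source. The roots have $K/2$ cache slots each, and the other nodes have none. There are $N=7K-1$ nodes, each of degree at most three.

Object $k$ may use all these links, except that from $u_j^\tau$ it may enter only the tree $T^{\tau H_{jk}}$. In the first phase, cache half of the objects at $r^+$ and the rest at $r^-$. In the second phase, exchange the two halves. Give the phases equal length. Each stream from $v_j$ then uses each link $(v_j,u_j^\tau)$ half of the time, so this is a time-sharing schedule.

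Now take a static configuration as in the statement. No stream can use a link into the source, since its capacity is $1/2$. Set $\xi_k=+1$ if $r^+$ stores $k$, and $\xi_k=-1$ otherwise. Choose $j$ and $\tau$ as in~\eqref{eq:had}.

Apart from the roots and the source, $2h+3$ nodes can be reached from $v_j$, including $v_j$ itself. Call an object exceptional if one of these nodes stores it. There are at most $E=3m(2h+3)$ exceptional objects. Every other object must be stored at a root. The roots hold at most $K+6m$ copies, so at most $E+6m$ objects are stored at both.

An object $k$ that is neither exceptional nor stored at both roots is available to $v_j$ only at $r^{\xi_k}$. Its stream from $v_j$ must therefore use the link to $u_j^{\xi_kH_{jk}}$. The capacity of $(v_j,u_j^\tau)$ and~\eqref{eq:had} give
\[
\frac K2+\frac{\sqrt K}2-(2E+6m)\le\frac K2.
\]
Since $2E+6m=12m(h+2)$, we conclude that
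\[
m\ge\frac{\sqrt K}{24(h+2)}=\Omega\Big(\frac{\sqrt N}{\log N}\Big).
\]
This proves (c). \hfill$\square$

\end{document}
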